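# When Over-training with Mixup Hurts Generalization: The Exact Risk Curve of Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a model trained with Mixup can fall and then rise. Liu, Wang, Guo and Mao (2023) explained this by an upper bound on the risk of gradient flow in a random feature model. Their bound does not show that the risk rises, and at late times it grows at least quadratically with the width. We determine the risk itself, for $n$ spherical inputs of dimension proportional to $n$ and a smooth odd activation. For widths $n\ll d\ll n^2/\log n$, gradient flow on all $n^2$ mixed pairs follows an explicit curve, uniformly over all training times. We derive a necessary and sufficient condition for over-training to hurt with sigmoidal activations. Under this condition the curve of midpoint Mixup has exactly one turning point. In a noiseless teacher–student problem, Mixup is provably U-shaped while ordinary training improves monotonically. We also find the limiting spectrum of the Mixup feature matrix when $d\asymp n^2$, a question left open by Liu et al. It is not a Marchenko–Pastur law.

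## 1 Introduction

Mixup (Zhang et al., 2018) replaces the training set used in empirical risk minimization (ERM) by convex combinations of pairs of examples. Liu et al. (2023) found that long Mixup training can increase the test error on tasks where long ERM training does not. They attributed the effect to the difference between the mixed labels and the true labels of the mixed inputs.

Their main result, Theorem 5.2 of that paper, bounds the risk of a random feature model by a decreasing term, an increasing term and a constant. Such a bound is also compatible with a risk that decreases forever. Moreover, it depends on the eigenvalues of a matrix whose $n^2$ columns come from only $n$ samples. Because of this dependence, Liu et al. left the analysis of those eigenvalues open.

We first sharpen the bound under its original hypotheses (Lemma 3.1). Our main result then replaces it, in a standard high-dimensional model, by an asymptotic equality that is uniform in time (Theorem 4.1). From this equality we obtain the exact boundary between monotone learning and harmful over-training (Theorem 4.2), and a separation between Mixup and ERM (Corollary 5.1). Finally, we identify the eigenvalue distribution (Theorem 6.1).

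The proofs split each mixed feature into a function of the first example, a function of the second, and an interaction. The first two parts reduce the dynamics to a $2\times2$ system for each eigenvalue of the input Gram matrix. The $n^2$ interactions together act as a weight decay of order $1/d$.

## 2 Related Work

**Theory of Mixup.** Carratino et al. (2022) and Zhang et al. (2021) interpret Mixup as a regularized form of ERM. Chidambaram et al. (2022) show that minimizers of the Mixup loss can misclassify the original data. Zou et al. (2023) prove that Mixup helps feature learning early in training. The closest work is Liu et al. (2023), whose objective, dynamics, initialization and risk we retain. We know of no earlier exact risk trajectory or limiting spectrum for nonlinear random features trained on all mixed pairs.

**Exact Learning Curves and Early Stopping.** For independent examples, high-dimensional gradient flow is analyzed by Ali et al. (2019), Bodin and Macris (2021) and Ghosh et al. (2022). That the nonlinear part of a kernel acts as a ridge goes back to El Karoui (2010). Boncoraglio and Zdeborová (2026) give a sharp condition for early stopping to improve the classification error of kernel ERM. The ERM case of our threshold is its squared-loss counterpart, and we include it only for comparison. Morisset et al. (2026) characterize random feature ridge regression with augmentation at width $O(n)$. Their augmentations act on one example at a time, which excludes mixing pairs from the training set.

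**Random Matrices with Dependence.** Like Louart et al. (2018), we use independence across neurons. Our feature decomposition is that of Hoeffding (1948), applied to correlated variables. We use the theorem of Bai and Zhou (2008) for the spectrum, and adapt a decoupling argument from Vershynin (2012, Section 5.5).

## 3 Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^p$ have labels $y_i=f(x_i)$. Fix $\lambda\in[\frac12,1]$ and put $\bar\lambda=1-\lambda$. The Mixup set consists of the $m=n^2$ pairs
$$\tilde x_{ij}=\lambda x_i+\bar\lambda x_j,\qquad \tilde y_{ij}=\lambda y_i+\bar\lambda y_j .$$
The coefficients $\lambda$ and $\bar\lambda$ give the same set, and $\lambda=1$ is ERM.

For a feature map $\phi:\mathbb R^p\to\mathbb R^d$, let $\widetilde\Phi\in\mathbb R^{d\times m}$ have columns $\phi(\tilde x_{ij})$, and let $\widetilde Y=(\tilde y_{ij})$. Write $\mu_1,\dots,\mu_d$ for the eigenvalues of $A=\widetilde\Phi\widetilde\Phi^\top/m$. Gradient flow on the squared loss is
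$$\dot\theta_t=-\eta\big(A\theta_t-\widetilde\Phi\widetilde Y/m\big),\qquad \theta_0\sim\mathcal N(0,\xi^2I_d).$$
Its population risk is $R_t=\mathbb E_{\theta_0,x}(\theta_t^\top\phi(x)-f(x))^2$, where $x$ is a fresh input. Let $\bar\theta_t$ be the flow started at zero and $\Sigma=\mathbb E_x\phi(x)\phi(x)^\top$. Since $\theta_t=\bar\theta_t+e^{-\eta tA}\theta_0$,
$$R_t=\mathbb E_x\big(\bar\theta_t^\top\phi(x)-f(x)\big)^2+\xi^2\operatorname{tr}(\Sigma e^{-2\eta tA}).\tag{1}$$

Liu et al. assume that $A$ is invertible, that $\|\phi\|^2\le C_1/2$, and that the label noise $Z_{ij}=\tilde y_{ij}-f(\tilde x_{ij})$ satisfies $Z_{ij}^2\le C_2$. Let $\theta^*$ be the least squares fit to the labels $f(\tilde x_{ij})$. Let $R^*$ be its risk and $\theta_k^*$ its coordinates in an eigenbasis of $A$. They prove
$$R_t-R^*\le C_1\sum_{k=1}^d\Big[(\xi^2+\theta_k^{*2})e^{-2\eta\mu_kt}+\frac{C_2}{\mu_k}(1-e^{-\eta\mu_kt})^2\Big]+2\sqrt{C_1R^*\zeta},\tag{2}$$
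where $\zeta=\sum_k\max\{\xi^2+\theta_k^{*2},C_2/\mu_k\}$. The sum over noise terms can be replaced by its largest term.

**Lemma 3.1.** *Under the same hypotheses, put $u_t=\|e^{-\eta tA}\theta^*\|$ and $u_t'=\max_k\sqrt{C_2/\mu_k}\,(1-e^{-\eta\mu_kt})$. Then*
$$R_t\le\Big(\sqrt{R^*}+\sqrt{C_1/2}\,(u_t+u'_t)\Big)^2+\frac{C_1}{2}\xi^2e^{-2\eta\mu_{\min}t},$$
*and this inequality implies (2).*

Since $\sum_k\mu_k\le C_1/2$, the limit of the right side of (2) as $t\to\infty$ is always at least $2C_2d^2$. Lemma 3.1 saves up to a factor $d$, but it too leaves the shape of the curve undetermined.

## 4 Theoretical Explanation

### 4.1 Regression with High-Dimensional Random Features

From now on $n\to\infty$ and $n/p\to\rho\in(0,\infty)$. We make the following assumptions.

- **Inputs.** The $x_i$ and $x$ are independent and uniform on the unit sphere.
- **Target.** The function $f=f_p$ satisfies $\mathbb Ef=0$ and $\sup_p\mathbb Ef^4<\infty$. Write $f(x)=\beta^\top x+f_\perp(x)$, with $f_\perp$ orthogonal to linear functions. We assume $\|\beta\|^2/p\to a>0$ and $\mathbb Ef_\perp^2\to a\kappa_*$.
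- **Features.** We take $\phi(x)=d^{-1/2}(\sigma(w_l^\top x))_{l\le d}$, with independent $w_l\sim\mathcal N(0,I_p)$. The activation $\sigma$ is odd and not linear, and $\sigma'$ is bounded and Lipschitz. The width satisfies $d/n\to\infty$ and $d=O(n^2)$.

Let $g$ be standard normal and let $H_k$ be the orthonormal Hermite polynomials. Put $r=(\lambda^2+\bar\lambda^2)^{1/2}$ and define
$$c_k(r)=r^{-k}\,\mathbb E[\sigma(rg)H_k(g)],\qquad b_k=c_k(r)\begin{pmatrix}\lambda^k\\ \bar\lambda^k\end{pmatrix},\qquad B=\sum_{k\ge3}b_kb_k^\top .$$
Even coefficients vanish. We assume that $c_1(r)=\mathbb E\sigma'(rg)\ne0$. Both $\tanh$ and $\operatorname{erf}$ satisfy all the conditions on $\sigma$.

Let $V$ be the range of $B$. A nonlinear Lipschitz function is not a polynomial, so infinitely many $b_k$ are nonzero. Hence $V=\mathbb R^2$ for $\frac12<\lambda<1$, and $V=\mathbb Rb_1$ for $\lambda\in\{\frac12,1\}$. We regard $B$ as a positive definite operator on $V$ and set
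$$\kappa_\lambda=\frac1{b_1^\top B^{-1}b_1},\qquad \omega=\frac{c_1(1)}{c_1(r)},\qquad v=\sum_{k\ge3}c_k(r)^2\big(r^{2k}-\lambda^{2k}-\bar\lambda^{2k}\big).$$
Note that $v>0$ exactly when $\lambda<1$. For $s\ge0$ define
$$T_s=s\,b_1b_1^\top+B,\qquad q_\tau(s)=\int_0^\tau b_1^\top e^{-uT_s}b_1\,du .$$
By the Sherman–Morrison formula, $q_\tau(s)$ increases to $1/(s+\kappa_\lambda)$ as $\tau\to\infty$. Finally, let $\nu$ be the Marchenko–Pastur law of mean one and ratio $\rho$. Thus
$$s\,d\nu(s)=\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\rho}\,\mathbf 1_{[s_-,s_+]}(s)\,ds,\qquad s_\pm=(1\pm\sqrt\rho)^2 .$$

**Theorem 4.1 (Exact Dynamics of Population Risk).** *Define*
$$\mathcal R(\tau)=a\Big[1+\kappa_*+\rho\int\big(\omega^2(s+\kappa_*)q_\tau(s)^2-2\omega q_\tau(s)\big)\,s\,d\nu(s)\Big],$$
$$\mathcal I(\tau)=\mathbb E\sigma(g)^2-\rho\,c_1(1)^2\int q_{2\tau}(s)\,s\,d\nu(s).$$
*Let $t_n\in(0,\infty]$ satisfy $\min\{d,\eta t_n\}=o(n^2/\log n)$. Then, in probability over the inputs and weights,*
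$$\sup_{0\le t<t_n}\Big|R_t-\mathcal R(\eta t/n)-\xi^2e^{-2v\eta t/d}\,\mathcal I(\eta t/n)\Big|\longrightarrow0 .$$
*In particular, if $d=o(n^2/\log n)$, the convergence is uniform over all $t\ge0$.*

**Remark 4.1.** The late-time risk is of order one, whereas (2) is at least $2C_2d^2$. For $d=o(n^2/\log n)$ and $\lambda<1$, Lemma A.3 shows that all but $2n$ of the $\mu_k$ equal $(1+o_P(1))v/d$. These small eigenvalues dominate (2), yet $v$ does not appear in $\mathcal R$.

**Remark 4.2.** There are two time scales. The labels are fitted at $\eta t\asymp n$, and the mean predictor approaches $\omega$ times a linear ridge estimator with penalty $\kappa_\lambda$. At $\eta t\asymp d$, Mixup erases what remains of the random initialization. ERM has $v=0$ and never erases it.

### 4.2 When the Curve Is U-shaped

We now study $\mathcal R$, the limiting risk from zero initialization. We assume $0<\omega\le1$. This holds for ERM. It also holds for every $\lambda$ if $\sigma'$ is nonnegative and nonincreasing on $[0,\infty)$, as it is for $\tanh$ and $\operatorname{erf}$.

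**Theorem 4.2 (Threshold for Over-training).** *Suppose $0<\omega\le1$, and consider the condition*
$$\omega\kappa_*>\kappa_\lambda+(1-\omega)(1-\sqrt\rho)^2.\tag{3}$$

1. *If (3) fails, then $\mathcal R'(\tau)<0$ for every $\tau\ge0$.*
2. *If (3) holds, then $\mathcal R'(0)<0$ and $\mathcal R'(\tau)>0$ for all large $\tau$. Hence $\mathcal R$ attains its minimum at a finite positive time, and $\min\mathcal R<\mathcal R(\infty)$.*
3. *If (3) holds and $\lambda\in\{\frac12,1\}$, there is a $\tau^*$ such that $\mathcal R'<0$ on $[0,\tau^*)$ and $\mathcal R'>0$ on $(\tau^*,\infty)$.*

**Remark 4.3.** A linear target produces no Mixup label noise. It has $\kappa_*=0$, so its curve is monotone, in agreement with the explanation of Liu et al. Label noise alone is not sufficient, however: the nonlinear part of the target must exceed the threshold (3).

**Remark 4.4.** Suppose (3) holds, $\lambda<1$ and $d=o(n^2/\log n)$. For small $\xi>0$, the fall and rise at times of order $n$ persist. Theorem 4.1 then gives a second descent at times of order $d$.

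## 5 A Teacher–Student Example

Liu et al. simulate a narrow random teacher and a wide student with the same activation, at $n/p=2$. They observe a U-shaped curve for Mixup and none for ERM. We prove the corresponding high-dimensional statement. We use $\operatorname{erf}$ in place of their $\tanh$ because its constants have closed forms.

**Corollary 5.1.** *Let $\sigma=\operatorname{erf}$ and $f(x)=\sum_{j=1}^{k}a_j\sigma(u_j^\top x)$. Here $k$ and the nonzero $a_j$ are fixed, and the $u_j\sim\mathcal N(0,I_p)$ are independent of each other and of the inputs and student weights. Put*
$$s_0=\frac{\sqrt{2/3}\,\big(\tfrac32\arcsin\tfrac23-1\big)-\big(4\arcsin\tfrac14-1\big)}{1-\sqrt{2/3}},\qquad \rho_\pm=(1\pm\sqrt{s_0})^2,$$
*so that $\rho_-\approx0.158$ and $\rho_+\approx2.567$. Then:*

- *For ERM, $\mathcal R$ is strictly decreasing at every $\rho$.*
- *For $\lambda=\frac12$, $\mathcal R$ is U-shaped with one turning point if $\rho_-<\rho<\rho_+$, and strictly decreasing otherwise.*
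- *If $\rho_-<\rho<\rho_+$, then $\min\mathcal R<\mathcal R(\infty)$ for every $\lambda\in[\frac12,1)$.*

In this example the implicit ridge of ERM is $\kappa_1=\kappa_*\approx0.095$. Mixing reduces it to at most $0.011$.

## 6 Further Investigation

**More Data Can Delay and Remove the Turning Point.** In Corollary 5.1 with $\lambda=\frac12$, we have $\tau^*\to\infty$ as $\rho\uparrow\rho_+$. Indeed, for each fixed $\tau$, the derivative $\mathcal R'(\tau)$ is continuous in $\rho$ and negative at $\rho_+$. This agrees with the later turning points that Liu et al. report for larger datasets.

**The Spectrum of the Mixup Feature Matrix.** Liu et al. tentatively use the Marchenko–Pastur law for the $\mu_k$, and point out that its independence hypothesis fails. To state the correct law, put
$$e_{kl}=c_{k+l}(r)\binom{k+l}{k}^{1/2}\lambda^k\bar\lambda^l,\qquad \chi_1(s)=s,\qquad\chi_k(s)=1\quad(k\ge2),$$
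$$M(s,s')=\sum_{k,l\ge1}\chi_k(s)\chi_l(s')\begin{pmatrix}e_{kl}^2&e_{kl}e_{lk}\\ e_{kl}e_{lk}&e_{lk}^2\end{pmatrix}.$$
Let $\Lambda$ be the law of a uniformly chosen eigenvalue of $M(s,s')$, where $s,s'\sim\nu$ are independent.

**Theorem 6.1 (Limiting Spectrum).** *Let $\lambda<1$ and $d/m\to\gamma\in(0,\infty)$. The empirical distribution of $m\mu_1,\dots,m\mu_d$ converges weakly, in probability, to a law $F$. Its Stieltjes transform $S(z)=\int(u-z)^{-1}dF(u)$ is the solution in $\mathbb C^+$ of*
$$z=-\frac1{S}+\frac1\gamma\int\frac{u}{1+uS}\,d\Lambda(u),\qquad z\in\mathbb C^+.\tag{4}$$
*The law $F$ is not a Marchenko–Pastur law of any ratio or scale.*

Although $F$ depends on $\gamma$, Theorem 4.1 shows that the curve at times $\eta t\asymp n$ does not. In this model, making $d/m$ small while keeping $d\gg n$ does not remove the U-shape.

## 7 Concluding Remarks

In this model, whether over-training with Mixup hurts is decided by the nonlinearity of the target, the implicit ridge left after mixing, the gain $\omega$ and the sample ratio.

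Apart from Lemma 3.1, our results are asymptotic and use more structure than (2): spherical inputs, an odd activation and a fixed $\lambda$. For widths of order $n^2/\log n$ or more, we determine the risk only at times $\eta t=o(n^2/\log n)$. Later times at those widths, random mixing coefficients and the cross-entropy loss are not treated here.

## A Omitted Definitions and Proofs

Constants $c,C>0$ do not depend on $n$ or on time. Unmarked matrix norms are operator norms. We use four standard facts.

**(F1) Gaussian inequalities.** For a standard Gaussian vector $w$, $\operatorname{Var}h(w)\le\mathbb E\|\nabla h(w)\|^2$. If $h$ is $\ell$-Lipschitz, then $h-\mathbb Eh$ is $\ell$-subgaussian. Consequently, nonnegative $\ell$-Lipschitz functions $h_1,\dots,h_d$ satisfy
$$\mathbb E\max_l\big|h_l-(\mathbb Eh_l^2)^{1/2}\big|^2\le C\ell^2\log(2d).$$

**(F2)** (Vershynin, 2012, Remark 5.40.) Let $z_1,\dots,z_d\in\mathbb R^N$ be i.i.d. with bounded subgaussian norm, where $N\le d$. Then $\|d^{-1}\sum_l z_lz_l^\top-\mathbb Ez_1z_1^\top\|=O_P(\sqrt{N/d})$.

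**(F3)** (Tropp, 2016.) Independent vectors $z_l\in\mathbb R^N$ satisfy
$$\mathbb E\Big\|\sum_l z_lz_l^\top\Big\|\le C\Big\|\sum_l\mathbb Ez_lz_l^\top\Big\|+C\log(2N)\,\mathbb E\max_l\|z_l\|^2 .$$

**(F4)** (Bai and Zhou, 2008, Theorem 1.1.) Let $\Xi\in\mathbb R^{m\times d}$ have i.i.d. columns distributed as $z$, with $d/m\to\gamma\in(0,\infty)$. Suppose $\mathbb Ezz^\top$ has bounded norm and limiting spectral distribution $\Lambda$. Suppose also that $\operatorname{Var}(z^\top Nz)=o(d^2)$ for all deterministic matrices $N$ of bounded norm. Then the spectral distribution of $\Xi^\top\Xi/d$ converges almost surely to the law defined by (4).

Let $X$ have rows $x_i^\top$, and put $G=XX^\top$ and $y=(y_i)$. The spectral distribution of $G$ converges to $\nu$, and each moment of $\|G\|$ is bounded. With probability tending to one,
$$\|G\|\le s_++1,\qquad \max_{i\ne j}|G_{ij}|\le n^{-2/5},\qquad \|y\|\le C\sqrt n.\tag{5}$$

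### A.1 Proof of Lemma 3.1

We have
$$\bar\theta_t-\theta^*=-e^{-\eta tA}\theta^*+(I-e^{-\eta tA})A^{-1}\widetilde\Phi Z/m.$$
Since $\|A^{-1/2}\widetilde\Phi\|=\sqrt m$ and $\|Z\|\le\sqrt{mC_2}$, this vector has norm at most $u_t+u_t'$. The bound follows from (1), the triangle inequality in $L^2$, and $\operatorname{tr}\Sigma\le C_1/2$.

To recover (2), expand the square and use $(u_t+u_t')^2\le2(u_t^2+u_t'^2)$. Then bound maxima by sums. For the cross term, $u_t^2+u_t'^2\le\zeta$, because $z^2+(1-z)^2\le1$ on $[0,1]$. ∎

### A.2 Proof of Theorem 4.1

We need three lemmas. The first concerns only the original data.

**Lemma A.1.** *For every continuous $q$, in probability,*
$$\frac{y^\top q(G)y}n\to a\int(s+\kappa_*)q\,d\nu,\qquad \frac{(X\beta)^\top q(G)y}n\to a\int sq\,d\nu,\qquad\frac{\mathbf 1^\top q(G)y}n\to0 .$$

*Proof.* By (5) and polynomial approximation, it suffices to take $q(s)=s^k$.

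*Means.* A common Haar rotation of the inputs preserves their law and $G$. The addition theorem for spherical harmonics therefore gives
$$\mathbb E[u(x_i)u'(x_j)\mid G]=\sum_{l\ge0}\langle u_l,u'_l\rangle Q_l(G_{ij}).$$
Here $u_l$ is the degree-$l$ harmonic component of $u$, and $Q_l$ is the Gegenbauer polynomial with $Q_l(1)=1$. We have $Q_0=1$ and $Q_1(z)=z$. The second moment of $Q_l(G_{12})$ is the reciprocal of the dimension of the degree-$l$ harmonics, so it is at most $C/p^2$ for $l\ge2$. Hence
$$\mathbb E[y\mid G]=0,\qquad \mathbb E[X\beta y^\top\mid G]=\tfrac{\|\beta\|^2}{p}G,\qquad \mathbb E[yy^\top\mid G]=\tfrac{\|\beta\|^2}pG+(\mathbb Ef_\perp^2)I+N,$$
with $\mathbb E\|N\|_F^2=O(1)$. The three means thus converge as claimed.

*Variances.* Let $u,u'\in\{1,\beta^\top x,f\}$, all of which have bounded fourth moments. Let $\mathbf u,\mathbf u'$ be their vectors of sample values. For $k=0$ we have an average of i.i.d. variables with bounded variance. For $k\ge1$, write
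$$\mathbf u^\top G^k\mathbf u'=z^\top S^{k-1}z',\qquad S=X^\top X,\quad z=X^\top\mathbf u,\quad z'=X^\top\mathbf u'.$$
Let a subscript $-i$ denote deletion of example $i$. Substitute $S=S_{-i}+x_ix_i^\top$ and $z=z_{-i}+u(x_i)x_i$, and likewise for $z'$.

The change caused by deletion is a sum of at most $2^{k+1}$ terms, each bounded by $(1+\|S_{-i}\|)^k|hh'|$. Here $h$ is either $u(x_i)$ or $x_i^\top S_{-i}^jz_{-i}$ with $j<k$, and $h'$ is analogous. Integrate over $x_i$, using $\mathbb E(x_i^\top b)^4\le3\|b\|^4/p^2$. The second moment of the change is at most
$$C\,\mathbb E\Big[(1+\|S_{-i}\|)^{6k}\big(1+\|\mathbf u_{-i}\|^2/n\big)\big(1+\|\mathbf u_{-i}'\|^2/n\big)\Big].$$
This is $O(1)$. To see this, expand the two squared norms. In the term containing $u(x_j)^2u'(x_l)^2$, delete $x_j$ and $x_l$ from $S_{-i}$, which changes its norm by at most $2$, and use independence. The Efron–Stein inequality now gives $\operatorname{Var}(\mathbf u^\top G^k\mathbf u'/n)=O(1/n)$. ∎

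In the next two lemmas we fix $X$ satisfying (5) and take expectations over the weights. All estimates are uniform over such $X$.

For $w\sim\mathcal N(0,I_p)$, put $g_i=w^\top x_i$ and $\psi(w)=(\sigma(\lambda g_i+\bar\lambda g_j))_{ij}\in\mathbb R^m$. The map $\psi$ is odd and $C\sqrt n$-Lipschitz. Define
$$\alpha(z)=\mathbb E\sigma(\lambda z+\bar\lambda g),\qquad\bar\alpha(z)=\mathbb E\sigma(\lambda g+\bar\lambda z),\qquad D(z,z')=\sigma(\lambda z+\bar\lambda z')-\alpha(z)-\bar\alpha(z').$$
The Hermite addition formula gives, in Gaussian $L^2$,
$$(\alpha,\bar\alpha)^\top=\sum_kb_kH_k,\qquad D(z,z')=\sum_{k,l\ge1}e_{kl}H_k(z)H_l(z'),\qquad\sum_{k,l\ge1}e_{kl}^2=v.\tag{6}$$
Let $\delta(w)=(D(g_i,g_j))_{ij}$ and $\Gamma=\mathbb E\delta\delta^\top$.

**Lemma A.2.** *We have $\|\Gamma\|\le C$ and $\operatorname{tr}\Gamma/m\to v$.*

*Proof.* Let $h:\mathbb R^2\to\mathbb R$ be Lipschitz, with $\mathbb Eh(z,g)=0$ for every $z$. We claim that, for each $i$ and each $u\in\mathbb R^n$,
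$$\mathbb E\Big(\sum_ju_jh(g_i,g_j)\Big)^2\le C\|u\|^2.\tag{7}$$
Given $g_i$, the sum is a $C\|u\|$-Lipschitz function of the component of $w$ orthogonal to $x_i$. Its conditional variance is therefore at most $C\|u\|^2$.

Conditionally, $g_j$ has the law of $G_{ij}g_i+(1-G_{ij}^2)^{1/2}g$. It follows that
$$\big|\mathbb E[h(g_i,g_j)\mid g_i]\big|\le C|G_{ij}|(1+|g_i|),$$
including when $j=i$. Cauchy–Schwarz and $\sum_jG_{ij}^2\le\|G\|^2$ prove (7).

Now let $h_0=\sum_{ij}u_{ij}D(g_i,g_j)$. It is odd in $w$, so it is centered. Moreover,
$$\partial_{g_i}h_0=\sum_ju_{ij}\,\partial_1D(g_i,g_j)+\sum_ju_{ji}\,\partial_2D(g_j,g_i).$$
Both sums have the form in (7), because $\sigma'$ is Lipschitz and $\mathbb ED(z,g)=\mathbb ED(g,z)=0$. By (F1),
$$\mathbb Eh_0^2\le\|G\|\sum_i\mathbb E(\partial_{g_i}h_0)^2\le C\sum_{ij}u_{ij}^2.$$
This bounds $\|\Gamma\|$. Finally, $\mathbb ED(g_i,g_j)^2$ is a continuous function of $G_{ij}\in[-1,1]$ that equals $v$ at zero. The trace limit follows from (5). ∎

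View an element of $\mathbb R^n\otimes V$ as a list of pairs $(u_i,u_i')\in V$. Define
$$J:\mathbb R^n\otimes V\to\mathbb R^m,\qquad J(u,u')_{ij}=(u_i+u'_j)/\sqrt n.$$
Let $\mathcal A$ be the range of $J$, let $P$ be the orthogonal projection onto $\mathcal A$, and put $Q=I-P$. We have
$$J^\top J=I+\tfrac1n\mathbf 1\mathbf 1^\top\otimes\mathsf S,\tag{8}$$
where $\mathsf S$ is the compression to $V$ of the coordinate swap on $\mathbb R^2$. For each of the three possible spaces $V$, the eigenvalues of $\mathsf S$ lie in $\{-1,0,1\}$. Thus $I\preceq JJ^\top\preceq2I$ on $\mathcal A$.

With $\mathbf a(w)=(\alpha(g_i),\bar\alpha(g_i))_i$, we have
$$\psi=\sqrt n\,J\mathbf a+\delta,\qquad \widetilde Y=\sqrt n\,J(y\otimes b_1)/c_1(r).\tag{9}$$
Define
$$\mathbb T=G\otimes b_1b_1^\top+I\otimes B,\qquad L=n^{-1/2}P\widetilde\Phi^\top,\qquad U=d^{-1/2}[w_1,\dots,w_d].$$
Also put $\phi_\perp(x)=\phi(x)-c_1(1)U^\top x$ and $\Sigma_\perp=\mathbb E_x\phi_\perp\phi_\perp^\top$.

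**Lemma A.3.**

*(a) The matrices $LL^\top-J\mathbb TJ^\top$, $\;LU^\top-J(X\otimes b_1)$ and $UU^\top-I$ have norm $o_P(1)$.*

*(b) With $\Delta_n=(d+n\log n)\log n$,*
$$A=\frac1nL^\top L+\frac vdI+\mathcal E,\qquad d\,\|\mathcal E\|=o_P(1)+O_P\Big(\sqrt{\Delta_n/m}+\Delta_n/m\Big).$$
*If $\lambda=1$, then $\mathcal E=0$.*

*(c) $\|\Sigma_\perp\|=o_P(1/n)$, and $\operatorname{tr}\Sigma\to\mathbb E\sigma(g)^2$ in probability.*

*Proof.* (a) The vector $(n^{-1/2}P\psi(w),w)$ is odd and $C$-Lipschitz in $w$, so it is subgaussian. It lies in a space of dimension $O(n)$. By (F2), its sample second moment is within $o_P(1)$ of its expectation.

By (9), its first component is $J\mathbf a+n^{-1/2}P\delta$. By Lemma A.2, the second summand has a second moment matrix of norm $O(1/n)$. By (6),
$$\mathbb E\,\mathbf aw^\top=X\otimes b_1,\qquad\mathbb E\,\mathbf a\mathbf a^\top=\sum_kG^{\circ k}\otimes b_kb_k^\top,$$
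where $G^{\circ k}$ is the entrywise power. For $k\ge3$, (5) gives $\|G^{\circ k}-I\|\le n^{-1/5}$. This proves (a).

(b) Let $\Xi$ have columns $\Xi_l=Q\psi(w_l)=Q\delta(w_l)$. Then
$$A=L^\top L/n+\Xi^\top\Xi/(md).$$
If $\lambda=1$, then $\Xi=0$ and $v=0$. In general, Lemma A.2 and $\operatorname{rank}P\le2n$ give $\mathbb E\|\Xi_l\|^2=m(v+o(1))$. By (F1),
$$\max_l\big|\|\Xi_l\|^2/m-v\big|=o_P(1),\qquad\mathbb E\max_l\|\Xi_l\|^2\le Cm.$$

Let $N$ be the off-diagonal part of $\Xi^\top\Xi$. For a uniformly random subset $S\subset[d]$, each off-diagonal position belongs to $S\times S^c$ with probability $\frac14$. Jensen's inequality gives
$$\mathbb E\|N\|\le4\max_S\mathbb E\|\Xi_{S^c}^\top\Xi_S\|.$$
Fix $S$ and condition on $\Xi_{S^c}$. The vectors $z_l=\Xi_{S^c}^\top\Xi_l$, $l\in S$, are independent. Lemma A.2 gives $\|\mathbb Ez_lz_l^\top\|\le C\|\Xi_{S^c}\|^2$, and hence $\mathbb E\|z_l\|^2\le Cd\|\Xi_{S^c}\|^2$. Each $\|z_l\|$ is $C\sqrt n\|\Xi_{S^c}\|$-Lipschitz in $w_l$, so (F1) gives
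$$\mathbb E\max_l\|z_l\|^2\le C(d+n\log n)\|\Xi_{S^c}\|^2.$$
Apply (F3) and remove the conditioning:
$$(\mathbb E\|N\|)^2\le C\Delta_n\,\mathbb E\|\Xi\|^2\le C\Delta_n\big(m+\mathbb E\|N\|\big).$$
Thus $\mathbb E\|N\|\le C(\sqrt{m\Delta_n}+\Delta_n)$, which proves (b).

(c) The diagonal entries of $\Sigma_\perp$ are at most $C\max_l\|w_l\|^2/(pd)=O_P(1/d)$. The expected squared Frobenius norm of its off-diagonal part is at most
$$\mathbb E_{x,x'}\Big(\sum_{k\ge3}c_k(1)^2(x^\top x')^k\Big)^2\le C\,\mathbb E(x^\top x')^6=O(p^{-3}).$$
Hence $\|\Sigma_\perp\|=o_P(1/n)$. The trace of $\Sigma$ is an average of $d$ i.i.d. variables with mean $\mathbb E\sigma(g)^2$ and bounded variance. ∎

We now prove the theorem. Write $\tau=\eta t/n$. We have $\mathbb T\succeq I\otimes B\succeq cI$. By Lemma A.3(a), we may work on an event of probability tending to one on which (5) holds and
$$\|L\|,\|U\|\le C,\qquad LL^\top\succeq cI\ \text{ on }\mathcal A.\tag{10}$$

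**Step 1: the interactions act as weight decay.** Put $\varepsilon_n=\|\mathcal E\|\min\{2\eta t_n,1/\mu_{\min}\}$, with $\varepsilon_n=0$ when $\lambda=1$. We claim that $\varepsilon_n=o_P(1)$. For $\lambda<1$, passing to subsequences leaves two cases.

- If $d\log n=o(m)$, Lemma A.3(b) gives $\|\mathcal E\|=o_P(1/d)$. It also gives $\mu_{\min}\ge v/(2d)$ with probability tending to one.
- If $d\ge cm/\log n$, it gives $\|\mathcal E\|=O_P(\log n/m)$. The hypothesis then forces $\eta t_n=o(m/\log n)$.

The claim holds in both cases. By Duhamel's formula, for $t<t_n$,
$$\big\|e^{-2\eta tA}-e^{-2v\eta t/d}e^{-2\tau L^\top L}\big\|\le\varepsilon_n.\tag{11}$$

Let $z=\widetilde Y/\sqrt n\in\mathcal A$, so that $\|z\|\le C\sqrt n$. In the time variable $\tau$, the mean flow solves $\partial_\tau\bar\theta=-nA\bar\theta+L^\top z$. For $\epsilon\ge0$ define
$$\vartheta^\epsilon_\tau=L^\top\int_0^\tau e^{-\epsilon u}e^{-uLL^\top}z\,du.$$
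By (10), $\|\vartheta_\tau^\epsilon\|\le C\sqrt n$ and $\|\vartheta^\epsilon_\tau-\vartheta_\tau^0\|\le C\epsilon\sqrt n$ for all $\tau$.

Take $\epsilon=nv/d$, which tends to zero. Then $\vartheta^\epsilon$ solves the equation of the mean flow with $A-\mathcal E$ in place of $A$. Therefore
$$\bar\theta_t-\vartheta_\tau^\epsilon=-\int_0^\tau e^{-(\tau-u)nA}\,n\mathcal E\,\vartheta_u^\epsilon\,du,$$
and the right side has norm at most $C\varepsilon_n\sqrt n$. We conclude that
$$\sup_{t<t_n}\|\bar\theta_t-\vartheta^0_\tau\|=o_P(\sqrt n).\tag{12}$$

**Step 2: reduction to $q_\tau$.** We show that, for both $N=y$ and $N=X$,
$$\sup_{\tau\ge0}\Big\|UL^\top\int_0^\tau e^{-uLL^\top}J(N\otimes b_1)\,du-X^\top q_\tau(G)N\Big\|_F=o_P(\sqrt n).\tag{13}$$
Let $z_u=e^{-u\mathbb T}(N\otimes b_1)$, so that $\|z_u\|_F\le Ce^{-cu}\sqrt n$. For each fixed $u$,
$$\|(J^\top J-I)z_u\|_F=o_P(\sqrt n).$$
For $N=X$, this holds because $J^\top J-I$ has rank at most two and $\|z_u\|\le C$. For $N=y$, each $V$-coordinate of $z_u$ has the form $q(G)y$ with $q$ continuous, so it follows from (8) and the last limit in Lemma A.1. By dominated convergence, the integral of this norm over $u\ge0$ is also $o_P(\sqrt n)$.

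Next, $\partial_uJz_u=-LL^\top Jz_u+h_u$, where
$$h_u=(LL^\top-J\mathbb TJ^\top)Jz_u+J\mathbb T(J^\top J-I)z_u.$$
The columns of $h_u$ lie in $\mathcal A$, and $\int_0^\infty\|h_u\|_F\,du=o_P(\sqrt n)$. Duhamel's formula and (10) give
$$\int_0^\infty\big\|e^{-uLL^\top}Jz_0-Jz_u\big\|_F\,du=o_P(\sqrt n).$$
Lemma A.3(a) and the estimate for $(J^\top J-I)z_u$ also give
$$\int_0^\infty\big\|UL^\top Jz_u-(X\otimes b_1)^\top z_u\big\|_F\,du=o_P(\sqrt n).$$
Diagonalizing $G$ shows that $\int_0^\tau(X\otimes b_1)^\top z_u\,du=X^\top q_\tau(G)N$. This proves (13).

**Step 3: the mean predictor.** Write
$$\bar\theta_t^\top\phi(x)=c_1(1)\,x^\top U\bar\theta_t+\bar\theta_t^\top\phi_\perp(x).$$
By (12) and Lemma A.3(c), the last term has $L^2$ norm $o_P(1)$, uniformly for $t<t_n$. Now use (9), (12), (13) and $\mathbb Exx^\top=I/p$. They show that the predictor is uniformly within $o_P(1)$, in $L^2$, of $x\mapsto\omega\,x^\top X^\top q_\tau(G)y$. The risk of this function is
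$$\mathbb Ef^2-\frac{2\omega}p(X\beta)^\top q_\tau(G)y+\frac{\omega^2}p\,y^\top Gq_\tau(G)^2y .$$
By Lemma A.1, it converges to $\mathcal R(\tau)$. The convergence is uniform in $\tau$, because $\{q_\tau:\tau\in[0,\infty]\}$ is compact in $C[0,s_++1]$.

**Step 4: the initialization.** By (11) and $\operatorname{tr}\Sigma=O_P(1)$, it remains to evaluate $\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\Pi_\tau)$, where
$$\Pi_\tau=I-e^{-2\tau L^\top L}=L^\top\Big(\int_0^{2\tau}e^{-uLL^\top}du\Big)L.$$
We have $0\preceq\Pi_\tau\preceq I$ and $\operatorname{rank}\Pi_\tau\le2n$. Thus $\operatorname{tr}(\Sigma_\perp\Pi_\tau)\le2n\|\Sigma_\perp\|=o_P(1)$. Applying Cauchy–Schwarz to the cross term gives, uniformly in $\tau$,
$$\operatorname{tr}(\Sigma\Pi_\tau)=\frac{c_1(1)^2}p\operatorname{tr}(U\Pi_\tau U^\top)+o_P(1).$$
By Lemma A.3(a) and (10), replacing the factor $LU^\top$ by $J(X\otimes b_1)$ changes this expression by $o_P(1)$. Then (13) with $N=X$ yields
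$$\operatorname{tr}(\Sigma\Pi_\tau)=\frac{c_1(1)^2}p\operatorname{tr}\big(Gq_{2\tau}(G)\big)+o_P(1)=\rho\,c_1(1)^2\int q_{2\tau}\,s\,d\nu+o_P(1),$$
again uniformly. Substituting Steps 3 and 4 into (1) completes the proof. ∎

### A.3 Proof of Theorem 4.2

Write $\kappa=\kappa_\lambda$. Differentiation gives
$$\mathcal R'(\tau)=2a\rho\omega\int\big(\omega(s+\kappa_*)q_\tau(s)-1\big)\,b_1^\top e^{-\tau T_s}b_1\;s\,d\nu(s).\tag{14}$$
In particular $\mathcal R'(0)<0$. Condition (3) is equivalent to $\omega(s_-+\kappa_*)>s_-+\kappa$.

**Part 1.** If (3) fails, then $\omega(s+\kappa_*)\le s+\kappa$ for all $s\ge s_-$, since $\omega\le1$. As $q_\tau(s)<1/(s+\kappa)$, the integrand in (14) is negative.

**Part 2.** The space $V'=\operatorname{span}(b_1,Bb_1)$ is invariant under every $T_s$, and $b_1$ is a cyclic vector for each restriction. These restrictions therefore have simple eigenvalues, and none of their eigenvectors is orthogonal to $b_1$.

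Let $\ell(s)$ be the smallest eigenvalue on $V'$, with unit eigenvector $u(s)$. Then $\ell'(s)=(b_1^\top u(s))^2$ is positive and continuous. Hence $\ell$ is strictly increasing, and on $[s_-,s_+]$,
$$ce^{-\tau\ell(s)}\le b_1^\top e^{-\tau T_s}b_1\le Ce^{-\tau\ell(s)}.$$
The first factor in (14) is always at least $-1$. By (3) and the uniform convergence of $q_\tau$, there is a small $\epsilon>0$ such that this factor exceeds $\epsilon$ on $[s_-,s_-+2\epsilon]$ for all large $\tau$. For such $\tau$,
$$\mathcal R'(\tau)\ge ce^{-\tau\ell(s_-+\epsilon)}-Ce^{-\tau\ell(s_-+2\epsilon)},$$
which is eventually positive.

**Part 3.** We use the argument behind Laguerre's rule of signs. Here $V$ is a line. Put
$$z=s+\kappa,\qquad z_\pm=s_\pm+\kappa,\qquad u=\|b_1\|^2\tau,\qquad \Delta=\kappa_*-\kappa.$$
Condition (3) implies $\Delta>0$. We have $q_\tau(s)=(1-e^{-uz})/z$. Let $\varpi(z)=\sqrt{(z-z_-)(z_+-z)}$ on $[z_-,z_+]$, and let it be zero elsewhere.

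In the part of (14) containing $e^{-2uz}$, substitute $z\mapsto z/2$. This shows that $\mathcal R'(\tau)$ is a positive constant times
$$\int_0^\infty e^{-uz}h(z)\frac{dz}z,\qquad h(z)=\varpi(z)\big(\omega\Delta-(1-\omega)z\big)-\omega\,\varpi(z/2)\,(z/2+\Delta).$$
On $(z_-,z_+)$, the ratio
$$\frac{\varpi(z/2)^2}{\varpi(z)^2}=\frac14\cdot\frac{(z-2z_-)_+}{z-z_-}\cdot\frac{2z_+-z}{z_+-z}$$
is nondecreasing. Hence $h/\varpi$ is nonincreasing there. Also, $h=0$ below $z_-$, and $h\le0$ above $z_+$. By (3), $h>0$ just above $z_-$.

There is therefore a $z_0$ such that $(z_0-z)h(z)\ge0$ for all $z$, and this product is positive on an interval. Differentiating in $u$ shows that $\int e^{u(z_0-z)}h(z)\,dz/z$ is strictly increasing. Thus $\mathcal R'$ has at most one zero. By Part 2 it has exactly one. ∎

### A.4 Proof of Corollary 5.1

Almost surely, $u_j^\top u_l/p\to\mathbf 1_{j=l}$. Condition on such a sequence of teachers. The variables $u_j^\top x$ converge jointly to independent standard normals, with bounded moments. The function $f$ is odd and bounded, and by symmetry $\beta$ lies in the span of the $u_j$. Hence
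$$a=c_1(1)^2\sum_ja_j^2,\qquad \kappa_*=\frac{\mathbb E\sigma(g)^2}{c_1(1)^2}-1=\kappa_1.$$
For ERM, $\omega=1$, so (3) fails at every $\rho$.

The arcsine formula (Williams, 1996) states that
$$\sum_kc_k(r)^2z^k=\frac2\pi\arcsin\frac{2z}{1+2r^2}\qquad(|z|\le r^2).$$
It gives
$$\kappa_1=\tfrac32\arcsin\tfrac23-1,\qquad\kappa_{1/2}=4\arcsin\tfrac14-1,\qquad\omega=\sqrt{(1+2r^2)/3}.$$
For $\lambda=\frac12$, condition (3) becomes $(1-\sqrt\rho)^2<s_0$.

For $\frac12<\lambda<1$, we have $\kappa_\lambda=\min\{u^\top Bu:u^\top b_1=1\}$. Taking $u$ along the second coordinate gives
$$\kappa_\lambda\le\frac{\arcsin z}{z}-1,\qquad z=\frac{2\bar\lambda^2}{1+2r^2}\le\frac14.$$
Thus $\kappa_\lambda\le\kappa_{1/2}$. Also $\sqrt{2/3}\le\omega\le1$. So (3) holds for $\lambda$ whenever it holds for $\frac12$. Theorem 4.2 now gives all three claims. ∎

### A.5 Proof of Theorem 6.1

By passing to subsequences, we may fix inputs that satisfy (5) and for which the spectral distribution of $G$ tends to $\nu$.

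**Reduction to $\Gamma$.** The matrices $mA$ and $\Xi^\top\Xi/d$ differ by a matrix of rank at most $2n=o(d)$. The columns of $\Xi$ are i.i.d., and their second moment $Q\Gamma Q$ has bounded norm by Lemma A.2. For $\|N\|\le1$, (F1) gives
$$\operatorname{Var}(\Xi_1^\top N\Xi_1)\le Cn\,\mathbb E\|\Xi_1\|^2=O(n^3)=o(d^2).$$
Moreover, $Q\Gamma Q-\Gamma$ has rank $O(n)$. By (F4), it suffices to show that the spectral distribution of $\Gamma$ tends to $\Lambda$.

We use the following standard bound. The Wasserstein-1 distance between the spectral distributions of two symmetric $m\times m$ matrices is at most $1/m$ times the trace norm of their difference. It is therefore also at most $m^{-1/2}$ times the Frobenius norm of the difference.

**Truncation.** Fix $K$ and define, using Wick products,
$$\delta^K_{ij}=\sum_{k,l\ge1,\ k+l\le K}\frac{e_{kl}}{\sqrt{k!\,l!}}:\!g_i^kg_j^l\!:\,,\qquad\Gamma^K=\mathbb E\,\delta^K(\delta^K)^\top.$$
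The quantity $\mathbb E(\delta_{ij}-\delta_{ij}^K)^2$ is a continuous function of $G_{ij}$. By (6), its value at zero is $\epsilon_K=\sum_{k,l\ge1,\,k+l>K}e_{kl}^2$. By (5) and Cauchy–Schwarz, the trace norm of $\Gamma-\Gamma^K$ is at most $m(C\sqrt{\epsilon_K}+o(1))$. Since $\epsilon_K\to0$, it suffices to treat fixed $K$.

**Wick expansion.** The entry $\Gamma^K_{ij,i'j'}$ is a fixed finite linear combination of monomials
$$G_{ii'}^{k_1}G_{ij'}^{k_2}G_{ji'}^{k_3}G_{jj'}^{k_4}.$$
Regard the positive exponents as edges of a bipartite graph on $\{i,j\}$ and $\{i',j'\}$. Every vertex meets an edge, because $k,l\ge1$.

If there are at least three edges, the graph contains a spanning path. Since $|G_{ij}|\le1$ and $\sum_jG_{ij}^2\le\|G\|^2$, the corresponding matrix has squared Frobenius norm at most $n\|G\|^6=o(m)$.

Only the two perfect matchings remain. In these terms we may replace $G^{\circ k}$ by $\chi_k(G)$, because (5) gives $\|G^{\circ k}-I\|_F^2=o(n)$ for $k\ge2$. Let $\mathsf W$ be the swap of the two factors of $\mathbb R^n\otimes\mathbb R^n$. Up to Frobenius error $o(\sqrt m)$,
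$$\Gamma^K=\sum_{k,l\ge1,\ k+l\le K}\big(\chi_k(G)\otimes\chi_l(G)\big)\big(e_{kl}^2I+e_{kl}e_{lk}\mathsf W\big).$$
Take distinct members $u,u'$ of an orthonormal eigenbasis of $G$, with eigenvalues $s,s'$. On the span of $u\otimes u'$ and $u'\otimes u$, this operator is the truncation of $M(s,s')$ at degree $K$. The $n$ vectors $u\otimes u$ do not affect the limit. Letting $n\to\infty$ and then $K\to\infty$ gives $\Lambda$, and proves (4).

**The limit is not Marchenko–Pastur.** Expand (4) at infinity. The mean, variance and third central moment of $F$ are $\gamma^{-1}\int u^j\,d\Lambda$ for $j=1,2,3$. For any scaled Marchenko–Pastur law, these three numbers form a geometric progression. By the equality case of Cauchy–Schwarz, $\Lambda$ would then be supported on a set $\{0,u_0\}$. So $\operatorname{tr}M(s,s')$ would almost surely take at most three values.

However, $e_{11}=0$, so
$$\operatorname{tr}M(s,s')=\text{const}+(s+s')\sum_{l\ge2}(e_{1l}^2+e_{l1}^2).$$
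The sum is positive, because $\sigma$ is not linear and $\lambda<1$. Since $\nu$ has a continuous part, this is a contradiction. ∎
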